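# The Price of Plugging In: Sharp Risk Bounds for Directionally Differentiable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the local asymptotic minimax risk of arbitrary estimators of $\phi(\theta_0)$, where $\theta_0$ is a regular parameter of a locally asymptotically normal model and $\phi$ is Hadamard directionally differentiable with values in a Banach space. Fang (2014) proposed a lower bound $B$ for plug-in estimators. We prove that, when $\theta_0$ has dimension $d$ and the loss is the squared norm, every estimator has risk at least $\kappa B/\sqrt{2d}$. The constant $\kappa\approx0.467$ is explicit, and no larger constant works for all $d$ and $\phi$. A factor of order $d^{-1/2}$ is needed even for plug-in estimators, so the original bound fails for some $\phi$ in high dimension. We also give versions for more general losses and for infinite dimensional $\theta_0$.

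KEYWORDS: Directional differentiability, Local asymptotic minimaxity, Ehrhard's inequality, Bounded normal mean

## 1 Introduction

Maxima of treatment effects, endpoints of identified sets and distances to a restriction all have the form $\phi(\theta_0)$, with $\theta_0$ a smooth feature of the data distribution and $\phi$ only directionally differentiable. At a kink of $\phi$ no regular estimator exists (Hirano and Porter, 2012). An estimator $T=\{T_n\}$ is therefore judged by its local asymptotic minimax risk

$$\mathcal R_\ell(T)\equiv\sup_{I\subset_f H}\liminf_{n\to\infty}\sup_{h\in I}E_{n,h}\big[\ell(r_n\{T_n-\phi(\theta_n(h))\})\big],\tag{1.1}$$

where $I$ ranges over finite sets of local parameters. The main theorem of Fang (2014, Theorem 3.1) asserts that if $T_n=\phi(\hat\theta_n)$ with $\hat\theta_n$ regular, then (1.1) is at least

$$B_\ell\equiv\inf_{u\in\mathbb D}\sup_{h\in H}E\big[\ell\big(\phi'_{\theta_0}(\mathbb G_0+u+\theta_0'(h))-\phi'_{\theta_0}(\theta_0'(h))\big)\big],\tag{1.2}$$

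where $\mathbb G_0$ is the efficient Gaussian limit for $\theta_0$. That theorem says nothing about other estimators.

This paper removes the restriction to plug-in estimators and finds the best factor with which (1.2) is a lower bound. Write $\mathcal R_p$ and $B_p$ when the loss is $\|\cdot\|^p$. If $\theta_0$ has dimension $d$, we show that

$$\mathcal R_2(T)\ \ge\ \frac{\kappa}{\sqrt{2d}}\,B_2\qquad\text{for every estimator }T.\tag{1.3}$$

Here, for a standard normal variable $N$,

$$\kappa\equiv\max_{b>0}\,b\,\omega(b),\qquad \omega(b)\equiv e^{-b^2/2}E[\operatorname{sech}(bN)].\tag{1.4}$$

The inequality holds for every $d$, and it requires no convexity, equivariance or Lipschitz property of $\phi$.

Two constructions in the Gaussian location model show that (1.3) cannot be improved as a general bound. In the first, $B_2\ge d/8$, yet plugging in a regular estimator that discards some of the data gives risk at most $24\sqrt d$. Thus Theorem 3.1 of Fang (2014) is false as stated, and (1.3) has the correct order even within the plug-in class. In the second, (1.3) is attained up to a factor $1+o(1)$ as $d\to\infty$. For that functional, neither a regular plug-in estimator nor $o(d)$ rounds of parametric bootstrap bias correction improves on the simple plug-in estimator to first order.

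Besides Fang (2014), the closest work is Song (2014), who states bounds over arbitrary estimators for real parameters built from a translation-scale equivariant map. Ponomarev (2022) proposes, for general $\phi$, plug-in estimators with one adjustment inside $\phi$ and another outside. Theorem 3.3 below covers that form when the adjustments converge to constants. Takatsu and Kuchibhotla (2024) derive lower bounds of van Trees type for arbitrary estimators of nonsmooth functionals, expressed as optimizations over priors and approximating functionals or shifts. Gaps between plug-in and minimax risk are known for particular functionals, such as the $\ell_1$ norm (Cai and Low, 2011) and the Euclidean norm (Collier et al., 2017), where the gap has order $\sqrt d$. To our knowledge, it is new that no directionally differentiable functional has a gap of larger order, as are the sharp constant and the failure of (1.2) within the plug-in class.

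The proofs use several classical ideas. Testing a point against a sphere is standard (Ingster and Suslina, 2003). To obtain the exact constant in every dimension, we combine the crossing argument of Karlin and Novikoff (1963) with Ehrhard's (1983) inequality; Paouris and Valettas (2018) make a related use of the latter. The attaining estimator rests on a reduction to a bounded normal mean, in the spirit of Donoho and Liu (1991).

Section 2 gives the framework and examples. Section 3 states the lower bounds and the matching constructions, and Section 4 concludes. Proofs are in Appendix A.

## 2 Setup and Minimaxity

### 2.1 Setup and Notation

Let $\mathbb D$ and $\mathbb E$ be Banach spaces and $\phi:\mathbb D_\phi\subset\mathbb D\to\mathbb E$. The data have law $P_{n,h}$ for some $h\in H$, and $\theta_n(h)\in\mathbb D_\phi$ is the corresponding parameter. An estimator is any sequence of maps $T_n$ from the data to $\mathbb E$. Expectations of nonmeasurable maps are outer expectations.

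**Assumption 2.1** *$H$ is a linear subspace of a separable Hilbert space, with closure $\overline H$, and $\log(dP_{n,h}/dP_{n,0})=\Delta_{n,h}-\|h\|^2/2$. Under $P_{n,0}$, the finite dimensional laws of $\{\Delta_{n,h}\}$ converge to those of a centered Gaussian process with covariance $\langle h_1,h_2\rangle$.*

**Assumption 2.2** *There are $r_n\to\infty$, $\theta_0\in\mathbb D_\phi$, $h_0\in H$ and a continuous linear $\theta_0':H\to\mathbb D$ such that $r_n\{\theta_n(h)-\theta_0\}\to\theta_0'(h+h_0)$ for all $h\in H$.*

**Assumption 2.3** *$\phi$ is Hadamard directionally differentiable at $\theta_0$. That is, for some $\phi'_{\theta_0}:\mathbb D\to\mathbb E$, we have $\{\phi(\theta_0+t_nz_n)-\phi(\theta_0)\}/t_n\to\phi'_{\theta_0}(z)$ whenever $t_n\downarrow0$, $z_n\to z$ and $\theta_0+t_nz_n\in\mathbb D_\phi$.*

These are Assumptions 2.1, 2.2, 3.1 and 3.2 of Fang (2014). We drop his Assumption 2.3, which restricts the estimator. Extend $\theta_0'$ to $\overline H$ by continuity and set

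$$g\equiv\phi'_{\theta_0}\circ\theta_0':\overline H\to\mathbb E .$$

Hadamard directional derivatives are continuous and positively homogeneous of degree one (Shapiro, 1990), and hence so is $g$. For a finite dimensional subspace $V\subset\overline H$, let $Z_V$ be a standard Gaussian vector in $V$ and $\varphi_V$ its density. We write $a_+\equiv\max\{a,0\}$.

#### 2.1.1 Examples

All examples use the *Gaussian location model*. Here $X_1,\dots,X_n$ are i.i.d. $\mathcal N(\theta,I_d)$, with $H=\mathbb D=\mathbf R^d$, $\theta_n(h)=h/\sqrt n$, $r_n=\sqrt n$ and $\theta_0=0$. Each $\phi$ below is real valued, Lipschitz and positively homogeneous. Thus Assumptions 2.1–2.3 hold with $g=\phi$.

**Example 2.1** (Distance to a Point). Let $\phi(\theta)=\|\theta\|$, the Euclidean norm. ■

**Example 2.2** (Contrast of Two Blocks). Let $d=2m$ and $\theta=(x,y)\in\mathbf R^m\times\mathbf R^m$. Set

$$q(\theta)\equiv2\|x\|^2-\|y\|^2,\qquad\phi(\theta)\equiv\big\{q(\theta)_++m^{-1/2}\|\theta\|^2\big\}^{1/2}.\tag{2.1}$$

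This map is homogeneous and locally Lipschitz off the origin, and therefore Lipschitz. ■

**Example 2.3** (Capped Sum of Squares). Let $d=m+2\ge3$ and $\theta=(x,s,t)\in\mathbf R^m\times\mathbf R\times\mathbf R$. For $y\ge0$ let $F(y,\sigma)\equiv\operatorname{sgn}(\sigma)\min\{|\sigma|,y/|\sigma|\}$, with $F(y,0)\equiv0$. Set

$$\phi(\theta)\equiv\max\{|s|,t\}+F(\|x\|^2,e^{-d}s).\tag{2.2}$$

The function $(r,\sigma)\mapsto F(r^2,\sigma)$ is positively homogeneous and $2$-Lipschitz in $r$. In $\sigma$ it is odd and $1$-Lipschitz. ■

### 2.2 Local Asymptotic Minimaxity

We evaluate estimators by (1.1) and allow the same losses as Fang (2014).

**Assumption 2.4** *$\ell:\mathbb E\to[0,\infty)$, and $\ell_M\equiv\min\{\ell,M\}$ is Lipschitz for each $M>0$.*

An estimator $\hat\theta_n$ is *regular* if $r_n\{\hat\theta_n-\theta_n(h)\}$ has a tight weak limit under $P_{n,h}$ that does not depend on $h$. By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), that limit is distributed as $\mathbb G_0+\mathbb U$ with independent summands. The Gaussian part has the representation $\mathbb G_0=\sum_jN_j\theta_0'(e_j)$, for any orthonormal basis $\{e_j\}$ of $\overline H$ and independent standard normal $N_j$. This series converges almost surely and in mean square whenever a tight $\mathbb G_0$ exists. In particular it does so when $\theta_0'$ has finite rank.

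Let $\bar B_\ell$ be the supremum in (1.2) at $u=0$, so that $B_\ell\le\bar B_\ell$. By the Delta method, $\bar B_\ell$ is the risk of $\phi(\hat\theta_n)$ for an efficient $\hat\theta_n$, provided the losses are uniformly integrable under each sequence $\{P_{n,h}\}$.

## 3 Bounds for Arbitrary Estimators

### 3.1 The Lower Bounds

In $d$ dimensions, the sampling error of an efficient estimator has length about $d^{1/2}$. A random perturbation of length $d^{1/4}$ cannot be reliably detected. Since $g$ is homogeneous, its worst-case oscillations at these two scales are proportional. This leads to our main result.

**Theorem 3.1** *Let Assumptions 2.1–2.3 hold, let $V\subset\overline H$ be a subspace of dimension $1\le d<\infty$, and let $T$ be any estimator.*

*(i) With $\kappa$ as in (1.4),*

$$\mathcal R_2(T)\ge\frac{\kappa}{\sqrt{2d}}\ \sup_{h\in\overline H}E\|g(h+Z_V)-g(h)\|^2 .\tag{3.1}$$

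*(ii) Let $\ell$ satisfy Assumption 2.4, put $\bar\ell(y)\equiv\inf_{a\in\mathbb E}\{\ell(a)+\ell(a-y)\}$, and let $U$ be uniform on the unit sphere of $V$. Then*

$$\mathcal R_\ell(T)\ge\frac15\,\sup_{h\in\overline H}E\Big[\bar\ell\Big(d^{-1/4}\{g(h+\sqrt d\,U)-g(h)\}\Big)\Big].\tag{3.2}$$

*(iii) Suppose $\mathbb E$ is a Hilbert space and $g(v+w)=g(v)+Aw$ for all $v\in V$ and $w\in V^\perp$, with $A$ linear. Then the squared Hilbert–Schmidt norm of $A$ may be added to the right side of (3.1).*

The extra term in (iii) is the classical efficiency bound for the linear part of $g$. In that setting, smooth directions are not discounted and do not count towards $d$.

**Corollary 3.1** *Let Assumptions 2.1–2.3 hold and let $T$ be any estimator.*

*(i) If $\theta_0'$ has rank $1\le d<\infty$, then*

$$\mathcal R_2(T)\ge\frac{\kappa}{\sqrt{2d}}\,\bar B_2\ge\frac{\kappa}{\sqrt{2d}}\,B_2 .\tag{3.3}$$

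*Moreover, $\mathcal R_p(T)\ge c_pd^{-p/4}\bar B_p$ for each $p\ge1$, where $c_p>0$ depends only on $p$.*

*(ii) Let the rank be arbitrary. Suppose that a tight $\mathbb G_0$ exists and that $\phi'_{\theta_0}$ is $C$-Lipschitz. For an orthonormal basis $\{e_j\}$ of $\overline H$, put $\varepsilon_d^2\equiv E\|\sum_{j>d}N_j\theta_0'(e_j)\|^2$. Then, for every finite $1\le d\le\dim\overline H$,*

$$\mathcal R_2(T)\ge\frac{\kappa}{\sqrt{2d}}\big(\bar B_2^{1/2}-C\varepsilon_d\big)_+^2 .$$

Lemma A.4 shows that $0.4669<\kappa\le1/2$. So in case (i), the uncorrected plug-in risk $\bar B_2$ is at most $3.03\sqrt d$ times the risk of any estimator. In particular, if $\bar B_2$ is infinite, then so is the risk of every estimator.

**Example 2.1 (Continued).** The triangle inequality gives $\bar B_2\le d$, and taking $h=0$ in (1.2) gives $B_2\ge d$. Hence every estimator has risk at least $\kappa\sqrt{d/2}$. This is the known minimax order (Collier et al., 2017). ■

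### 3.2 Attainability via Construction

We first show that the power of $d$ in Corollary 3.1(i) is optimal for every $p$, even among plug-in estimators.

**Theorem 3.2** *In Example 2.2, let $\tilde\theta_n$ estimate $x$ by the full sample mean and $y$ by the mean of the first $\lceil n/2\rceil$ observations. Then $\tilde\theta_n$ is regular, and $T_n\equiv\phi(\tilde\theta_n)$ satisfies*

$$\mathcal R_2(T)\le24\sqrt d,\qquad\text{whereas}\qquad B_2\ge d/8 .$$

*For each $p\ge1$, we have $\mathcal R_p(T)\le C_pd^{-p/4}B_p$ and $0<B_p<\infty$, where $C_p$ depends only on $p$.*

The added noise in the second block offsets the bias that the first block creates in $q$.

**Remark 3.1.** This example meets all hypotheses of Theorem 3.1 and Corollary 3.1 in Fang (2014), and it violates their conclusions for all large even $d$. The gap in the proof is the second inequality of his display (A.9). It bounds an expression $\max_j\int f_j(u^*(y))\,dy$ from below by $\inf_u\max_jf_j(u)$, which can fail when the $f_j$ are not convex. The preceding part of his argument does give a valid plug-in bound if the constant $u$ in (1.2) is replaced by an independent random shift. ■

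The next theorem shows that the constant $\kappa$ is optimal. It also shows that the usual corrections need not close the gap. Fix any sequence $a_d=o(d)$ and consider two classes of estimators in the Gaussian location model:

- **(a)** $T_n=\phi(\hat\theta_n)+v_n/\sqrt n$, where $\hat\theta_n$ is regular and $v_n$ converges in $P_{n,0}$-probability to a constant.
- **(b)** $T_n=\int\phi(\bar X_n+u/\sqrt n)\,K(du)$, where $K$ is a signed measure with $K(\mathbf R^d)=1$ and $\int(1+\|u\|)\,|K|(du)\le e^{a_d}$.

The parametric bootstrap bias correction iterated $k$ times corresponds to $K=\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}\mathcal N(0,jI_d)$. It is effective for smooth functionals (Koltchinskii and Zhilova, 2021). Since $\int(1+\|u\|)\,d|K|\le2^{k+1}(1+\sqrt{kd})$, it lies in class (b) for a suitable $a_d$ whenever $k=o(d)$.

**Theorem 3.3** *In Example 2.3, the following hold as $d\to\infty$.*

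*(i) There is an estimator $T^*$ with $\mathcal R_2(T^*)\le(\kappa+o(1))\sqrt{d/2}$.*

*(ii) Uniformly over $T$ in classes (a) and (b), $\mathcal R_2(T)\ge(1-o(1))\,d$.*

*(iii) Both $B_2$ and $\bar B_2$ equal $(1+o(1))\,d$, and the infimum over all estimators satisfies*

$$\inf_T\mathcal R_2(T)=(1+o(1))\frac{\kappa}{\sqrt{2d}}\,B_2 .$$

*In particular, $\kappa$ cannot be replaced by a larger constant in (1.3) or (3.1).*

## 4 Conclusion

Under squared loss, the plug-in bound for a $d$-dimensional parameter becomes valid for all estimators after multiplication by $\kappa/\sqrt{2d}$. The order of this factor is optimal already among plug-in estimators, and its constant is optimal among all estimators as $d\to\infty$. These are worst-case statements over $\phi$. For a particular functional, or in a fixed low dimension, the plug-in risk may be much closer to the minimax risk.

## Appendix A Proofs of Main Results

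For a Borel probability measure $\pi$ on a finite dimensional subspace $W\subset\overline H$, define the Bayes risk

$$\beta_\ell(\pi)\equiv\int_W\inf_{a\in\mathbb E}\Big\{\int\ell(a-g(k))\,\varphi_W(x-k)\,\pi(dk)\Big\}dx .$$

For bounded continuous $\ell$, the infimum is upper semicontinuous in $x$ and hence measurable. Enlarging $W$ does not change $\beta_\ell(\pi)$. For any $c\in W$, the substitution $x=c+z$ gives

$$\beta_\ell(\pi)=E\Big[\inf_a\int\ell(a-g(k))\,e^{\langle k-c,Z_W\rangle-\|k-c\|^2/2}\,\pi(dk)\Big].\tag{A.1}$$

**Proof of Theorem 3.1:** *Step 1: a point and a sphere.* Fix $h\in\overline H$ and $\rho>0$. Let $\nu$ be the uniform law on the unit sphere of $V$, and let $U\sim\nu$ be independent of $Z_V$. Let $\pi$ be the equal mixture of the point mass at $h$ and the law of $h+\rho U$. Write

$$Y_u\equiv g(h+\rho u)-g(h),\qquad L_u\equiv e^{\rho\langle u,Z_V\rangle-\rho^2/2},\qquad L\equiv\int L_u\,\nu(du),$$

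and for $w>0$ put $\ell^{[w]}(y)\equiv\inf_a\{\ell(a)+w\,\ell(a-y)\}$.

First let $\ell$ be bounded and Lipschitz. By (A.1) with $c=h$,

$$\begin{aligned}\beta_\ell(\pi)&=\tfrac12E\Big[\inf_a\int\frac{L_u}{L}\{\ell(a)+L\,\ell(a-Y_u)\}\,\nu(du)\Big]\\&\ge\tfrac12\int E\Big[\frac{L_u}{L}\,\ell^{[L]}(Y_u)\Big]\nu(du)=\tfrac12E\big[\ell^{[L]}(Y_U)\big].\end{aligned}\tag{A.2}$$

The last equality uses rotation invariance: $L$ is a function of $\|Z_V\|$, and $E[L_u\mid\|Z_V\|]=L$ for each unit vector $u$. Lemma A.1 now gives

$$\mathcal R_\ell(T)\ge\tfrac12E\big[\ell^{[L]}(Y_U)\big].\tag{A.3}$$

For a general $\ell$ satisfying Assumption 2.4, apply this to $\ell_M$. Since $(\ell_M)^{[w]}\ge\min\{M,Mw,\ell^{[w]}\}$, monotone convergence extends (A.3) to $\ell$.

*Step 2: homogeneity.* Let $S_p\equiv\sup_hE\|g(h+U)-g(h)\|^p\in[0,\infty]$. For every $r>0$, homogeneity gives

$$\sup_hE\|g(h+rU)-g(h)\|^p=r^pS_p .$$

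As $Z_V$ has the law of $\|Z_V\|U$, conditioning on the radius yields

$$\sup_hE\|g(h+Z_V)-g(h)\|^p\le S_p\,E\|Z_V\|^p .\tag{A.4}$$

*Step 3: part (i).* By the Cauchy–Schwarz and triangle inequalities,

$$\|a\|^2+w\|a-y\|^2\ge\frac{w}{1+w}(\|a\|+\|a-y\|)^2\ge\frac{w}{1+w}\|y\|^2 .$$

Take $\rho^2=2b\sqrt{2d}$ with $b>0$, and take the supremum over $h$ in (A.3). Lemma A.2 gives

$$\mathcal R_2(T)\ge\tfrac12E\Big[\frac{L}{1+L}\Big]\rho^2S_2\ge\frac{\omega(b)}4\,2b\sqrt{2d}\,S_2=\frac{b\,\omega(b)}{\sqrt{2d}}\,dS_2 .$$

Maximizing over $b$ and using (A.4) proves (3.1).

*Step 4: part (ii).* We have $\ell^{[w]}\ge\min\{1,w\}\,\bar\ell\ge\frac{w}{1+w}\bar\ell$. Take $\rho=d^{1/4}$, which corresponds to $b^2=1/8$. Jensen's inequality gives $\omega(b)\ge e^{-b^2/2}/E[\cosh(bN)]=e^{-b^2}$. Thus (A.3) and Lemma A.2 imply

$$\mathcal R_\ell(T)\ge\tfrac14e^{-1/8}E[\bar\ell(Y_U)]\ge\tfrac15E[\bar\ell(Y_U)].$$

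Since $Y_U=d^{-1/4}\{g(d^{1/4}h+\sqrt d\,U)-g(d^{1/4}h)\}$ and $h$ is arbitrary, (3.2) follows.

*Step 5: part (iii).* Now the suprema in Step 2 may be restricted to $h\in V$, so that $\pi$ is supported in $V$. Let $W\subset V^\perp$ have a finite orthonormal basis $\{e_j\}$, and put $\tilde\pi\equiv\pi\otimes\mathcal N(0,tI_W)$ for $t>0$.

Let $Q$ be a posterior law of $g$ under $\tilde\pi$, and let $\mathbb B$ be the centered ball of radius $\sqrt M/2$ in $\mathbb E$. Projecting $a$ onto $\mathbb B$ shows that

$$\inf_a\int\min\{\|a-y\|^2,M\}\,Q(dy)\ge\inf_a\int_{\mathbb B}\|a-y\|^2Q(dy)\ge\tfrac12\iint_{\mathbb B\times\mathbb B}\|y-y'\|^2Q(dy)Q(dy').$$

The right side increases to the variance of $Q$ as $M\to\infty$. By Lemma A.1, $\mathcal R_2(T)$ is therefore at least the expected posterior variance of $g$.

The components in $V$ and $W$ are independent under the posterior, so this expected variance equals

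$$\beta_{\|\cdot\|^2}(\pi)+\frac t{1+t}\sum_j\|Ae_j\|^2 .$$

The first term is at least the right side of (A.3), by (A.2) and truncation. Optimize it as in Step 3, let $t\to\infty$, and take the supremum over $W$. ■

**Lemma A.1** *Let Assumptions 2.1–2.3 hold and let $\ell\ge0$ be bounded and Lipschitz. Then $\mathcal R_\ell(T)\ge\beta_\ell(\pi)$ for every $T$ and every $\pi$ supported in a finite dimensional subspace of $\overline H$.*

Proof: This is the usual limit of experiments argument. Suppose first that $\pi$ has finitely many atoms $k_i\in H$, with weights $\pi_i$. Put $h_i\equiv k_i-h_0$ and $\xi_n\equiv r_n\{T_n-\phi(\theta_0)\}$. Assumptions 2.2 and 2.3 give $r_n\{\phi(\theta_n(h_i))-\phi(\theta_0)\}\to g(k_i)$. As $\ell$ is Lipschitz, the loss at $h_i$ equals $\ell(\xi_n-g(k_i))+o(1)$, uniformly in the data.

Let $L_{n,i}\equiv dP_{n,h_i}/dP_{n,0}$ and $\Psi(w)\equiv\inf_a\sum_i\pi_iw_i\,\ell(a-g(k_i))$. For any measurable majorants $f_i\ge\ell(\xi_n-g(k_i))$,

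$$\sum_i\pi_iE_{n,h_i}[f_i]\ge E_{n,0}\Big[\sum_i\pi_iL_{n,i}f_i\Big]\ge E_{n,0}\big[\Psi((L_{n,i})_i)\big].$$

The function $\Psi$ is nonnegative and Lipschitz on the positive orthant. By Assumption 2.1, the portmanteau theorem and (A.1) with $c=h_0$, the limit inferior of the right side is at least $\beta_\ell(\pi)$. This proves the claim for such $\pi$.

In general, let $k\sim\pi$. Take a sequence in $H$ that is dense in $\overline H$. Let $k^{(j)}$ be the nearest to $k$ among its first $j$ terms, with ties broken by index, and let $\pi^{(j)}$ be the law of $k^{(j)}$. Two standard Gaussian densities centered at $k$ and $k'$ are within $\min\{2,\|k-k'\|\}$ in $L^1$. So if $\ell\le M$ is $C$-Lipschitz,

$$|\beta_\ell(\pi)-\beta_\ell(\pi^{(j)})|\le E\big[\min\{M,C\|g(k)-g(k^{(j)})\|\}+M\min\{2,\|k-k^{(j)}\|\}\big].$$

This tends to zero by continuity of $g$ and dominated convergence. ■

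**Lemma A.2** *If $\rho^2=2b\sqrt{2d}$ with $b>0$, then the variable $L$ of Step 1 satisfies $E[L/(1+L)]\ge\omega(b)/2$.*

Proof: Let $\Phi$ be the standard normal distribution function and $G$ that of $\|Z_V\|$. Ehrhard's (1983) inequality states that, for nonempty convex sets $A_1,A_2$ and $\lambda\in[0,1]$,

$$\Phi^{-1}\big(P(Z_V\in\lambda A_1+(1-\lambda)A_2)\big)\ge\lambda\Phi^{-1}\big(P(Z_V\in A_1)\big)+(1-\lambda)\Phi^{-1}\big(P(Z_V\in A_2)\big).$$

Applied to centered balls, it shows that $\Phi^{-1}\circ G$ is concave on $(0,\infty)$. Hence its inverse $G^{-1}\circ\Phi$ is convex and increasing.

Let $U_1$ be a coordinate of $U$. Then $\log L=\psi(\|Z_V\|)$, where $\psi(r)\equiv\log E[\cosh(\rho rU_1)]-\rho^2/2$ is convex and increasing on $[0,\infty)$. Therefore $L$ has the law of $\alpha(N)$, where $\alpha\equiv\exp(\psi\circ G^{-1}\circ\Phi)$ is increasing and log-convex.

We have $EL=1$, and $L$ is not constant. Also

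$$E[U_1^{2j}]=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$

With $U'$ an independent copy of $U$, it follows that

$$1<E[L^2]=E[e^{\rho^2\langle U,U'\rangle}]=E[e^{\rho^2U_1}]\le e^{\rho^4/(2d)}=e^{4b^2}.$$

Choose $c\in(0,b]$ with $E[L^2]=e^{4c^2}$, and set $\gamma(t)\equiv e^{2ct-2c^2}$. Then $\alpha(N)$ and $\gamma(N)$ have the same first two moments. For $f(x)\equiv x/(1+x)$, we claim that

$$E[f(\alpha(N))]\ge E[f(\gamma(N))].\tag{A.5}$$

Since $\log\alpha-\log\gamma$ is convex, $J\equiv\{\alpha<\gamma\}$ is an open interval. Equality of means excludes $J=\mathbf R$, and it forces $\alpha=\gamma$ if $J$ is empty. Suppose $J$ is a half-line with endpoint $t_1$. Then $(\alpha-\gamma)(\alpha+\gamma-2\gamma(t_1))$ never changes sign and is nonzero on $J$. But its expectation at $N$ is zero, a contradiction.

It remains to treat a bounded interval $J=(t_1,t_2)$. Put $x_i\equiv\alpha(t_i)=\gamma(t_i)$, and let $l$ be the affine function that agrees with $f'$ at $x_1$ and $x_2$. Because $f'(x)=(1+x)^{-2}$ is convex, $f'-l$ is nonpositive on $[x_1,x_2]$ and nonnegative elsewhere on $(0,\infty)$. By monotonicity of $\alpha$ and $\gamma$:

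- if $t\le t_1$, then $\gamma(t)\le\alpha(t)\le x_1$;
- if $t\in J$, then $x_1\le\alpha(t)<\gamma(t)\le x_2$;
- if $t\ge t_2$, then $x_2\le\gamma(t)\le\alpha(t)$.

In each case $\int_{\gamma(t)}^{\alpha(t)}(f'-l)\ge0$. Set $t=N$ and take expectations. The contribution of $l$ vanishes because the first two moments agree, and (A.5) follows.

Finally, $f(\gamma(t))=\frac12e^{ct-c^2}\operatorname{sech}(c(t-c))$. A Gaussian change of measure gives $E[f(\gamma(N))]=\omega(c)/2$. This is at least $\omega(b)/2$, since $\omega$ is decreasing. ■

**Proof of Corollary 3.1:** For (i), let $V$ be the orthogonal complement of $\ker\theta_0'$ in $\overline H$. Then $\dim V=d$ and $\mathbb G_0$ has the law of $\theta_0'(Z_V)$, so (3.1) gives (3.3). For $\ell=\|\cdot\|^p$ we have $\bar\ell\ge2^{1-p}\|\cdot\|^p$. Hence (3.2) gives $\mathcal R_p(T)\ge2^{1-p}d^{p/4}S_p/5$. Combine this with (A.4) and the fact that $d^{-p/2}E\|Z_V\|^p$ is bounded in $d$.

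For (ii), take $V\equiv\operatorname{span}\{e_1,\dots,e_d\}$. By the Lipschitz condition and Minkowski's inequality, the square root of the supremum in (3.1) is at least $\bar B_2^{1/2}-C\varepsilon_d$. ■

In the remaining proofs, $Z\sim\mathcal N(0,I_d)$.

**Proof of Theorem 3.2:** The law of $\sqrt n(\tilde\theta_n-\theta)$ is centered Gaussian and does not depend on $\theta$. It converges to the law of $W\sim\mathcal N(0,\operatorname{diag}(I_m,2I_m))$. So $\tilde\theta_n$ is regular. Since $\phi$ is homogeneous and Lipschitz,

$$\mathcal R_p(T)=\sup_hE|\phi(h+W)-\phi(h)|^p .$$

Let $\epsilon\equiv m^{-1/4}$ and $\Gamma(a,c)\equiv(a_++c^2)^{1/2}$ for $c\ge0$, so that $\phi(h)=\Gamma(q(h),\epsilon\|h\|)$. The function $\Gamma$ is $1$-Lipschitz in $c$. Moreover, $|\Gamma(a,c)-\Gamma(a',c)|$ is at most $|a-a'|^{1/2}$, and at most $|a-a'|/(2c)$ when $c>0$.

With $\Lambda\equiv\operatorname{diag}(2I_m,-I_m)$ we have $q(h+W)=q(h)+2\langle\Lambda h,W\rangle+q(W)$. Therefore

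$$|\phi(h+W)-\phi(h)|\le\epsilon\|W\|+|q(W)|^{1/2}+\frac{|\langle\Lambda h,W\rangle|}{\epsilon\|h\|},\tag{A.6}$$

where the last term is omitted if $h=0$.

Now $E\|W\|^2=3m$. The variable $q(W)$ is twice the difference of two independent $\chi^2_m$ variables, so it has mean zero and variance $16m$. The variable $\langle\Lambda h,W\rangle$ is centered normal with variance at most $4\|h\|^2$. The three terms of (A.6) thus have $L^2$ norms at most $\sqrt3\,m^{1/4}$, $2m^{1/4}$ and $2m^{1/4}$. Hence

$$\mathcal R_2(T)\le(4+\sqrt3)^2\sqrt m\le24\sqrt d .$$

For general $p$, Gaussian moment bounds and the Marcinkiewicz–Zygmund inequality show that each term has $L^p$ norm $O(m^{1/4})$, uniformly in $h$. So $\mathcal R_p(T)=O(m^{p/4})$.

On the other hand, Lemma A.3 and the choice $h=0$ give

$$B_p\ge2^{-p}E[\phi(Z)^p]\ge2^{-p}E[q(Z)_+^{p/2}].$$

Since $E[q(Z)]=m$, we obtain $B_2\ge m/4=d/8$. Next, $E[q(Z)^2]=m^2+10m\le11m^2$ and $E[q(Z)1\{q(Z)\ge m/2\}]\ge m/2$. By Cauchy–Schwarz, $P(q(Z)\ge m/2)\ge1/44$. Thus $B_p\ge2^{-p}(m/2)^{p/2}/44$. Finally, $B_p<\infty$ because $\phi$ is Lipschitz. ■

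**Lemma A.3** *In the Gaussian location model, let $\phi:\mathbf R^d\to\mathbf R$ be Lipschitz and positively homogeneous. Then $\bar B_p\le2^pB_p$ for all $p\ge1$.*

Proof: Fix $u$ and put $M\equiv\sup_h\|\phi(h+Z+u)-\phi(h)\|_{L^p}$. If $\phi$ is differentiable at $h$, homogeneity gives $\phi(th+z)-\phi(th)\to\nabla\phi(h)^\intercal z$ as $t\to\infty$. By Jensen's inequality and Fatou's lemma,

$$|\nabla\phi(h)^\intercal u|\le\|\nabla\phi(h)^\intercal(Z+u)\|_{L^p}\le M .$$

By Rademacher's theorem this holds for almost every $h$. Integrating along segments gives $|\phi(h+u)-\phi(h)|\le M$ for almost every $h$, and then for every $h$ by continuity. The triangle inequality yields $\bar B_p^{1/p}\le2M$. Now take the infimum over $u$. ■

**Proof of Theorem 3.3:** Subscripts $x,s,t$ denote the three blocks of a vector in $\mathbf R^d$.

*Part (i).* Under $h=(x,s,t)$, write $X\equiv\sqrt n\,\bar X_n=h+Z$, and let $\tau\equiv\sqrt{2m}$. We first estimate $F(\|x\|^2,j)$ for a fixed integer $j\ge1$. Put

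$$b\equiv\frac{j^2}{2\tau},\qquad\vartheta\equiv\frac{\|x\|^2}{\tau}-b\ \ge-b,\qquad Y\equiv\frac{\|X_x\|^2-m}{\tau}-b .$$

Then $F(\|x\|^2,j)=(\tau/j)(b+\min\{\vartheta,b\})$. Let $\eta_b$ be the rule of Lemma A.4 if $b\le3$, and the projection onto $[-b,b]$ if $b>3$. Define $\hat F_j\equiv(\tau/j)(b+\eta_b(Y))$. Its mean squared error is

$$\frac\tau2\cdot\frac{E[(\eta_b(Y)-\min\{\vartheta,b\})^2]}{b}.\tag{A.7}$$

We show that the second factor is at most $\kappa+o(1)$, uniformly in $j$ and $x$.

The function $(b-\eta_b)^2$ is nonincreasing, and the noncentral chi-squared law is stochastically increasing in its noncentrality. So (A.7) is nonincreasing in $\vartheta\ge b$, and we may assume $|\vartheta|\le b$. Then $\|x\|^2\le2b\tau$, and $Y=\vartheta+\xi_m+\zeta$ with

$$\xi_m\equiv(\|Z_x\|^2-m)/\tau,\qquad\zeta\equiv2x^\intercal Z_x/\tau .$$

These variables are centered and uncorrelated, with $E\xi_m^2=1$ and $E\zeta^2\le8b/\tau$.

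If $b>3$, the second factor in (A.7) is at most $E[(Y-\vartheta)^2]/b\le1/3+8/\tau$, and $1/3<\kappa$.

If $b\le3$, the function $y\mapsto(\eta_b(y)-\vartheta)^2/b$ is Lipschitz with constant $4b^2\le36$. By Lemma A.4, the factor is then at most $\kappa+36(w_m+\sqrt{24/\tau})$. Here $w_m$ is the $1$-Wasserstein distance between $\xi_m$ and $N$. It tends to zero by the central limit theorem and uniform integrability. This proves the uniform bound.

Now set $\hat F_0\equiv0$, $\hat F_{-j}\equiv-\hat F_j$ and $\hat\jmath\equiv\lfloor e^{-d}X_s\rfloor$, and define

$$T_n^*\equiv n^{-1/2}\big(\max\{|X_s|,X_t\}+\hat F_{\hat\jmath}\big).$$

Since $F$ is $1$-Lipschitz in its second argument,

$$|\sqrt n\,T_n^*-\phi(h)|\le\|(Z_s,Z_t)\|+(1+|Z_s|)+|\hat F_{\hat\jmath}-F(\|x\|^2,\hat\jmath)| .$$

The index $\hat\jmath$ is independent of $X_x$. Conditioning on it shows that the last term has second moment at most $(\kappa+o(1))\tau/2$, uniformly in $h$. The other two terms are bounded in $L^2$. As $\tau/2=\sqrt{m/2}$, part (i) follows.

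*Part (ii).* Fix $\delta\in(0,1)$. Let $\sigma\equiv\sqrt{(1-\delta)m}$ and $h_\pm(t)\equiv(0,\pm e^d\sigma,t)$. For each $w\in\mathbf R^d$, as $t\to\infty$,

$$\phi(h_\pm(t)+w)-\phi(h_\pm(t))\to D_\pm(w)\equiv w_t+F(\|w_x\|^2,\pm\sigma+e^{-d}w_s).$$

Let $D\equiv(D_+-D_-)/2$. The value $F(y,\sigma)$ lies in $[0,\sigma]$ and equals $\sigma$ when $y\ge\sigma^2$. Since $F$ is odd and $1$-Lipschitz in its second argument,

$$|D(w)-\sigma|\le e^{-d}|w_s|+\sigma1\{\|w_x\|<\sigma\}.$$

By stochastic ordering and Chernoff's bound, for every $u$,

$$P(\|Z_x+u_x\|<\sigma)\le P(\chi^2_m<(1-\delta)m)\le e^{-m\delta^2/4}.$$

Thus, for any finite signed measure $K$ of total mass one with $\int|u_s|\,d|K|<\infty$,

$$\bar D_K\equiv\int E[D(Z+u)]\,K(du)\ge\sigma-\big(e^{-d}+\sigma e^{-m\delta^2/4}\big)\int(1+|u_s|)\,|K|(du).\tag{A.8}$$

Let $T$ be in class (b). By dominated convergence, half the difference between its normalized biases at $h_+(t)$ and $h_-(t)$ tends to $\bar D_K$. Hence $\mathcal R_2(T)\ge\bar D_K^2$.

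Let $T$ be in class (a), with $v_n\to v$. By contiguity, this convergence holds under every $P_{n,h}$. The convolution theorem gives the limit $W=Z+\mathbb U$ for $\hat\theta_n$, with independent summands. By the portmanteau theorem,

$$\mathcal R_2(T)\ge\sup_hE[(\phi(h+W)-\phi(h)+v)^2].$$

We may assume $\mathcal R_2(T)\le d$. Along $h=(0,\pm s,0)$ with $s\to\infty$, we have $\phi(h+w)-\phi(h)\to\pm w_s$. Fatou's lemma gives $E[(v\pm W_s)^2]\le d$ for both signs, so $E\mathbb U_s^2\le EW_s^2\le d$. Let $K$ be the law of $\mathbb U$. Applying Fatou's lemma along $h_\pm(t)$ gives

$$\mathcal R_2(T)\ge\tfrac12E\big[(D_+(W)+v)^2+(D_-(W)+v)^2\big]\ge E[D(W)^2]\ge\bar D_K^2 .$$

In both classes the last integral in (A.8) is at most $\max\{e^{a_d},1+\sqrt d\}=e^{o(d)}$. Hence $\mathcal R_2(T)\ge(1-\delta-o(1))\,d$, uniformly in $T$. Since $\delta$ is arbitrary, (ii) follows.

*Part (iii).* The estimators $\phi(\bar X_n+u/\sqrt n)$ lie in class (a), and the infimum of their risks is $B_2$. Parts (i) and (ii) and Corollary 3.1 give

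$$(1-o(1))\,d\le B_2\le\bar B_2\le\frac{\sqrt{2d}}{\kappa}\inf_T\mathcal R_2(T)\le(1+o(1))\,d .\qquad■$$

**Lemma A.4** *We have $0.4669<\kappa\le1/2$. For each $b>0$ there is a nondecreasing, $b^2$-Lipschitz function $\eta_b:\mathbf R\to[-b,b]$ such that*

$$\sup_{|\vartheta|\le b}E[(\eta_b(\vartheta+N)-\vartheta)^2]\le\kappa b .$$

Proof: By Cauchy–Schwarz,

$$E[\operatorname{sech}(bN)]\ge\frac{(E[e^{-N^2/4}])^2}{E[e^{-N^2/2}\cosh(bN)]}=\frac{2\sqrt2}3e^{-b^2/4}.$$

Taking $b^2=2/3$ gives $\kappa\ge4/(3\sqrt{3e})>0.4669$.

Let $\varrho(b)$ be the minimax mean squared error for estimating $\vartheta\in[-b,b]$ from $\vartheta+N$. We use two published facts.

1. The value $\varrho(b)$ is attained by the posterior mean under a least favorable prior on $[-b,b]$ (Ghosh, 1964).
2. For $b\le1$, the uniform prior on $\{-b,b\}$ is least favorable (Casella and Strawderman, 1981).

Let $\eta_b$ be the posterior mean in the first fact. It takes values in $[-b,b]$. Its derivative is the posterior variance, which lies in $[0,b^2]$. It remains to show $\varrho(b)\le\kappa b$.

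*Case $b\le1$.* With $\varphi$ the standard normal density, the Bayes risk of the two-point prior is

$$2b^2\int\frac{\varphi(y-b)\varphi(y+b)}{\varphi(y-b)+\varphi(y+b)}\,dy=b^2\omega(b)\le\kappa b .$$

*Case $1\le b\le3/2$.* Expanding in Gaussian moments shows that the rule $y\mapsto3y/4-y^3/25$ has risk exactly

$$r(\vartheta)=0.4065+0.0145\,\vartheta^2+0.044\,\vartheta^4+0.0016\,\vartheta^6 .$$

So $\varrho(b)\le r(b)$. We have $r(1)=0.4666$ and $r(3/2)=0.6801<0.4666\cdot\frac32$. Convexity of $r$ gives $r(b)\le0.4666\,b<\kappa b$ on the whole interval.

*Case $b\ge3/2$.* The linear rule $y\mapsto b^2y/(1+b^2)$ gives $\varrho(b)\le b^2/(1+b^2)\le\frac6{13}b<\kappa b$.

Finally, for every $b>0$ we have $b^2\omega(b)\le\varrho(b)\le b^2/(1+b^2)\le b/2$. Hence $\kappa\le1/2$. ■
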